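# Calibrated Herding: Optimal Active Learning at All Label Budgets, up to a log log Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty Herding selects labels by greedily covering the points about which a model is unsure, and works well in experiments at both small and large budgets. Its guarantee concerns the coverage objective, which leaves open whether coverage is the right objective and how much accuracy is lost by optimizing it greedily. We answer both questions for Gaussian process models with an arbitrary kernel. First, the best error of any adaptive policy is determined, up to logarithmic factors in labels and error, by a static coverage problem whose solver knows the target function. Second, a calibrated form of Uncertainty Herding competes with the Bayes-optimal policy at every budget simultaneously. If that policy reaches error $\varepsilon$ with $k$ labels, then at bounded signal-to-noise ratio the greedy rule reaches $(1+o(1))\varepsilon$ with $k(\log\log\frac1\varepsilon)^{1+o(1)}$ labels. A matching example shows that the rule needs this overhead. None of the bounds depends on the dimension, the size of the pool, or the smoothness of the kernel.

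## 1 Introduction

An active learner chooses which points to have annotated, and the best way to choose appears to change as annotations accumulate. With few labels, it helps to pick points that represent the data. With many, it helps to pick points on which the current model is unsure (Hacohen et al., 2022). Where one regime ends and the other begins is rarely known in advance.

Bae, Oliveira and Sutherland (2025) proposed a single rule for both regimes. Their Uncertainty Herding (UHerding) weights each point by a calibrated uncertainty and greedily covers the weighted data, shrinking the coverage radius over time. They prove that each batch attains about a $1-1/e$ fraction of the best coverage. A user, however, cares about the error of the final classifier. The natural competitor is the policy that knows the budget and plans all of its queries optimally.

The usual analysis of greedy methods does not reach this comparison. Classification error is not adaptively submodular, since a label can be worthless alone and decisive in combination with others. Even for submodular objectives, reducing a residual to $\varepsilon$ normally costs a factor $\log(1/\varepsilon)$ in the budget.

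We make the comparison when the class is the sign of a Gaussian process and annotations are noisy values of that process. We replace the nearest-neighbor similarity in UHerding by the fraction of posterior standard deviation that a query removes, and call the result Calibrated Herding (CHerding).

We first show that coverage characterizes the problem. An oracle that knows the target, and only has to cover its decision boundary, has at most a polylogarithmic advantage over a learner, and conversely (Theorem 3). Our main result is that the label overhead of CHerding over the optimal policy is only doubly logarithmic, at all budgets and for all kernels (Theorem 5). This order is tight (Theorem 6). In contrast, switching between a representation-based rule and uncertainty sampling can lose a polynomial factor, however the switches are timed (Proposition 8).

## 2 Related Work and Background

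Let $\mathcal X$ be a finite set, $\mathcal U\subseteq\mathcal X$ the pool, and $\mu$ a test distribution on $\mathcal X$. The class of $x$ is the sign of a score $f(x)$. The learner first sees a Gaussian vector $m\in\mathbb R^{\mathcal X}$, possibly degenerate, which represents the scores of a pre-trained model. The residual $f-m\sim N(0,K)$ is independent of $m$. We assume $K(q,q)\le1$ on the pool. At every test point we assume $K(x,x)>0$ and

$$|\mathbb E f(x)|\le\sqrt{\operatorname{Var}f(x)}. \tag{1}$$

Thus neither class is nearly certain before $m$ is seen. Training from scratch is the case $m=0$, where (1) always holds.

Each $q\in\mathcal U$ has one label $f(q)+\kappa^{-1/2}\xi_q$, with independent standard normal noise $\xi_q$ and signal-to-noise ratio $\kappa\in(0,\infty)$. Repeated annotation is modeled by duplicating points. This is the likelihood behind least-squares classification. After a set $S$ is labeled, adaptively or not, the posterior covariance and standard deviation are

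$$K_S=K-K_{\cdot S}(K_{SS}+\kappa^{-1}I)^{-1}K_{S\cdot},\qquad s_S(x)=\sqrt{K_S(x,x)}.$$

The error of a policy is the probability that it mispredicts the class of $X\sim\mu$. We write $\mathrm{OPT}_k$ for the least error of any adaptive policy using at most $k$ labels.

**Uncertainty-based Methods.** These query the least confident point (Lewis and Gale, 1994), or look one step ahead (Roy and McCallum, 2001). For Gaussian processes, Bect et al. (2019) prove consistency of several one-step rules by a supermartingale argument, and leave rates open. CHerding belongs to their family of stepwise uncertainty reduction rules.

**Representation-based Methods.** ProbCover (Yehuda et al., 2022) covers the data with balls of a fixed radius, and MaxHerding (Bae et al., 2024) replaces the balls by a kernel. Greedy variance reduction (Cohn et al., 1996) is the regression analogue. Hübotter et al. (2024) give rates for it under a submodularity assumption, and Mussmann (2026) bounds its approximation ratio in Bayesian linear regression. In that problem the optimal design does not depend on the labels, whereas in ours it does.

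**Hybrid Methods.** SelectAL (Hacohen and Weinshall, 2023) and TCM (Doucet et al., 2024) switch between the two families. Machnio et al. (2026) study the transition through a decomposition of generalization error. The closest algorithm to ours is the targeted variance criterion of Picheny et al. (2010), which weights variance by posterior mass near the threshold. Bogunovic et al. (2016) analyze a related rule for level sets under a submodularity assumption.

**Optimal policies and oracles.** General guarantees for greedy policies lose at least a logarithm of the number of hypotheses (Dasgupta, 2004; Golovin and Krause, 2011; Chen et al., 2017), which here grows with the dimension. Comparisons with a teacher who knows the target go back to Hegedüs (1995). The closest precedents for Theorem 3 are Wiener et al. (2015), for version spaces without noise, and Fiez et al. (2019), for linear bandits. In linear bandits, repeating a design shrinks all of its error bars. In our setting, variance that a design does not measure survives any number of repetitions.

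## 3 Method

Throughout, $c$ and $C$ denote positive universal constants, and $\phi,\Phi$ are the standard normal density and distribution function. Given $\varepsilon\in(0,1]$, put

$$\ell=16+\log(1/\varepsilon),\qquad \lambda=\log\ell .$$

Proofs are collected in Appendix A.

### 3.1 Calibrated Coverage

A history $H$ consists of $m$, a labeled set $L$, and its labels. Let $\hat f$ be the posterior mean.

**Definition 1.** Let $z(x)=|\hat f(x)|/s_L(x)$. The *uncertainty* of $x$ is $U(x)=\phi(z(x))$, and the *calibrated coverage* of $S\subseteq\mathcal U$ is

$$\mathrm{UC}_H(S)=\sum_x\mu(x)\,U(x)\left(1-\frac{s_{L\cup S}(x)}{s_L(x)}\right).$$

In terms of the posterior class probability $p$, the uncertainty is $\phi(\Phi^{-1}(p))$. This is the Gaussian isoperimetric function, familiar from martingale proofs of isoperimetry (Barthe and Maurey, 2000).

We compare the learner with an oracle that has nothing to learn.

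**Definition 2.** A set $S$ *covers* $x$ if $s_S(x)<|f(x)|$. The *coverage gap* is

$$\mathrm{GAP}_k=\mathbb E\,\min_{S\subseteq\mathcal U,\ |S|\le k}\ \mu\{x: S\text{ does not cover }x\}.$$

The minimum is inside the expectation, so $S$ is chosen with full knowledge of $f$. The definition involves no labels and no sequential decisions. It resembles ProbCover, with each point's radius set by its true margin.

**Theorem 3.** *For every kernel, every $\kappa$, every $k\ge1$ and every $\varepsilon\in(0,1]$:*

*(a) If $\mathrm{GAP}_k\le\varepsilon$, then $\mathrm{OPT}_n\le C\varepsilon$ for $n\ge Ck\ell^3$. This error is attained by $O(\ell^3)$ batches, each maximizing $\mathrm{UC}_H$ over sets of at most $k$ points.*

*(b) If $\mathrm{OPT}_k\le\varepsilon$, then $\mathrm{GAP}_n\le C\sqrt\ell\,\varepsilon$ for $n\ge Ck\ell^3$.*

Some condition like (1) is needed. Take many independent scores with a large common mean and almost noiseless labels. The oracle labels only the rare points near zero, while a learner must search most of the pool for the points of the rare class.

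The proof of (a) rotates $f$ slightly toward an independent copy of itself. The rotation preserves the prior, so the oracle covers the new boundary as well as it covered the old one. The new boundary passes through a substantial share of the points about which the learner is unsure. Some batch therefore has large calibrated coverage.

### 3.2 Parameter Adaptation

UHerding tunes a temperature and a radius in each round. In Definition 1, conditioning plays both roles.

**The low-budget case.** Suppose $m=0$, $K$ has unit diagonal, and no labels have been seen. Then $U$ is constant. The coverage of a single point $q$ is proportional to the MaxHerding objective with similarity $1-\sqrt{1-\frac{\kappa}{1+\kappa}K(x,q)^2}$.

**The high-budget case.** Later similarities are computed from $K_L$, from which the directions already learned have been removed. Suppose the remaining correlations vanish, and the unlabeled points have equal variances and equal test weights. Then the best point is the one with the largest $U$, as in uncertainty sampling.

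### 3.3 Calibrated Herding

**Definition 4 (CHerding).** At each step, label an unlabeled $q\in\mathcal U$ maximizing $\mathrm{UC}_H(\{q\})$, and update the posterior. Stop if the pool is exhausted. Predict with the sign of $\hat f$, and let $R_n$ be the error after $n$ steps.

Each step takes $O(|\mathcal X|^2)$ operations. The rule is told neither the budget nor a target error.

**Theorem 5.** *Let $k\ge1$ and $\varepsilon=\mathrm{OPT}_k$. For every $n\ge C(1+\kappa)\,k\,\lambda\log\lambda$,*

$$R_n\le\left(1+C\sqrt{\frac{(1+\kappa)k\lambda}{n}}\right)\mathrm{OPT}_k .$$

*If $m=0$, then $\lambda\le\log\log(2+\kappa k)+C$.*

One run of CHerding therefore tracks the whole optimal learning curve, although each point on that curve may belong to a different policy. The overhead grows very slowly, but it does grow.

**Theorem 6.** *There are instances with $\kappa=1$, and budgets $k$ with $\varepsilon=\mathrm{OPT}_k$ arbitrarily small, such that*

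$$R_n\ge\lambda^3\,\mathrm{OPT}_k\qquad\text{for all } n\le c\,k\,\lambda/\log\lambda .$$

Together, the theorems show that the worst-case label overhead of CHerding is $(\log\log\frac1\varepsilon)^{1+o(1)}$. This holds whether we ask for error $(1+o(1))\varepsilon$ or for any fixed larger multiple of $\varepsilon$.

Both bounds have the same explanation. A planner can screen a point with confidence $z$ about $z^2$ times more cheaply than CHerding resolves it. The rotation argument shows that only points with $z^2=O(\log\log\frac1\varepsilon)$ matter, and the example of Theorem 6 makes such points the bottleneck.

With no extra labels at all, CHerding still competes with the oracle.

**Proposition 7.** *If $\mathrm{GAP}_k\le\varepsilon\le1$, then $R_k\le C(1+\kappa)\ell^2\varepsilon$.*

### 3.4 Connection to Hybrid Methods

A *switching method* fixes an ordering of the pool without seeing labels. At each step it takes either the first unlabeled point in that ordering or a most uncertain unlabeled point. The choice between the two may depend on the budget and on all labels so far. This class contains random sampling, MaxHerding, uncertainty sampling, and any schedule that alternates between one such ordering and uncertainty sampling.

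**Proposition 8.** *For all large $k$ there is an instance with $m=0$, $\kappa=1$, and $\mu$ uniform on $\mathcal U=\mathcal X$, on which $R_k\le Ck^{-1/2}\log^3k$, while every switching method with $k$ labels has error at least $ck^{-1/4}$.*

The instance consists of clusters of duplicates, each of which needs many noisy labels. It also shows why we changed the objective of UHerding: a maximum over labeled neighbors gives no credit for a second label in a cluster.

## 4 Conclusion

In Gaussian process models, optimal active learning is equivalent, up to logarithmic factors, to covering the decision boundary. One greedy coverage rule matches the optimal policy at every budget with a doubly logarithmic overhead, and that order is tight for the rule.

The results assume two classes, a known kernel, and real-valued Gaussian annotations. They do not cover one-bit labels or the neural networks used by Bae et al. (2025). The lower bound uses pre-trained scores and a test distribution different from the pool, and it leaves a gap of $(\log\lambda)^2$. With unlimited computation, running optimal policies for budgets $1,2,4,\dots$ costs a factor of at most four (Russell and Zilberstein, 1991). Whether an efficient rule can achieve a constant factor remains open.

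## A Proofs

Let $X\sim\mu$ be independent of everything else. We often omit it as an argument.

Multiplying the score of a test point by a positive constant changes neither its class nor Definitions 1 and 2. Treating a test point and its copy in the pool as separate points, we may therefore assume $\operatorname{Var}f(x)=1$ at test points. Then $0<s_S(x)\le1$. The density of $f(x)$ is at most $1/2$, and by (1) it is at least $\phi(2)$ on $[-1,1]$.

Given a history $H$, we have $f\sim N(\hat f,K_L)$, and the conditional error at $x$ is $r=\Phi(-z)$. The standard bounds on the Mills ratio give

$$U/(1+z)\le r\le\sqrt{\pi/2}\,U. \tag{2}$$

Fix $k$, put $k'=(1+\kappa)k$, and for a random history define

$$V=\mathbb E\,U,\qquad G=\mathbb E\max_{|S|\le k}\mathrm{UC}_H(S),\qquad D=2k'\,\mathbb E\max_{q\in\mathcal U}\mathrm{UC}_H(\{q\}).$$

### A.1 Properties of Coverage

**Lemma 9.** *Let $A(x,S)=\kappa\sum_{q\in S\setminus L}K_L(x,q)^2/s_L(x)^2$.*

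*(a) Labeling a set $S$ chosen from $H$ decreases $V$ by exactly $\mathbb E\,\mathrm{UC}_H(S)$.*

*(b) $s_L(x)^2/s_{L\cup S}(x)^2-1\le A(x,S)$.*

*(c) $\mathbb E[U(X)A(X,S)]\le D$ for every random $S\subseteq\mathcal U$ with $|S|\le k$, even if $S$ depends on $f$.*

*Proof.* (a) The ratio $U(x)/s_L(x)$ is the posterior density of $f(x)$ at zero. The new posterior mean has conditional law $N(\hat f,s_L^2-s_{L\cup S}^2)$, so by Gaussian convolution this density is preserved in conditional expectation. The expected new uncertainty is thus $Us_{L\cup S}/s_L$.

(b) Write $K_L(x,y)=\langle u_x,u_y\rangle$ and $M=I+\kappa\sum_{q\in S\setminus L}u_qu_q^\top$. Then $s_{L\cup S}(x)^2=u_x^\top M^{-1}u_x$. The claim is the Cauchy–Schwarz inequality $\|u_x\|^4\le(u_x^\top M^{-1}u_x)(u_x^\top Mu_x)$.

(c) For $q\in\mathcal U\setminus L$,

$$1-\frac{s_{L\cup\{q\}}}{s_L}\ge\frac12\left(1-\frac{s^2_{L\cup\{q\}}}{s_L^2}\right)=\frac{A(x,\{q\})}{2(1+\kappa K_L(q,q))}\ge\frac{A(x,\{q\})}{2(1+\kappa)}. \tag{3}$$

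Multiply by $\mu(x)U(x)$, sum over $x$ and over $q\in S\setminus L$, and take expectations. ∎

### A.2 Perturbing the Oracle

For $\rho\ge1$, a *$\rho$-oracle* is a random set $S\subseteq\mathcal U$ with $|S|\le k$, drawn from a law that may depend on $(m,f)$, such that

$$\Pr\big(\rho|f(X)|\le s_S(X)\big)\le200\varepsilon .$$

If $\mathrm{GAP}_k\le\varepsilon$, a $1$-oracle exists.

**Lemma 10.** *If $\mathrm{OPT}_k\le\varepsilon$, the set labeled by an optimal policy is a $\sqrt\ell$-oracle.*

*Proof.* Given that policy's history and $X$, the event $\sqrt\ell\,|f|\le s_S$ has probability at most $2\ell^{-1/2}\phi(z)e^{z/\sqrt\ell}$. If $z\le3\sqrt\ell$, this is at most $8e^3r$ by (2). Otherwise it is at most $e^{-z^2/6}\le\varepsilon$. Take expectations and use $\mathbb Er\le\varepsilon$. ∎

Fix a $\rho$-oracle, and let

$$\varepsilon(a)=\Pr\big(a/2<|f(X)|\le a,\ \ \rho|f(X)|\le s_S(X)\big).$$

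These numbers sum to at most $200\varepsilon$ along any geometric sequence of ratio two. Write $(m,f)$ as an affine function of a standard Gaussian vector $w$. At test points, $f(x)=\mathbb Ef(x)+\langle w,v_x\rangle$ with $\|v_x\|=1$.

**Lemma 11.** *For each $b>0$ there is a random set $S_b\subseteq\mathcal U$ of size at most $k$, generated from $w$ and fresh randomness, with the following property. For each $0<a\le\min(b,1)$ there is an event $B$, determined by $(X,w)$, such that*

$$\Pr(B,\ |f(X)|\le b)\le C\frac ba\,\varepsilon(a),$$

*and, on $\{|f(X)|\le b\}\setminus B$,*

$$\Pr\big(s_{S_b}(X)<\rho a\mid X,w\big)\ge c\,\frac ab .$$

*Proof.* Let $\theta=\min(b,1)$ and $w'=\sqrt{1-\theta^2}\,w+\theta\tilde w$, where $\tilde w$ is an independent copy of $w$. Let $f'$ be the corresponding score, and $S_b$ the oracle's set for $w'$. Then $(w',S_b)$ has the law of $(w,S)$.

Let $w^\perp$ be the component of $w$ orthogonal to $v_X$, and define

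$$\beta(y)=\Pr\big(s_{S_b}(X)\ge\rho|y|\ \big|\ X,\,w,\,f'(X)=y\big),\qquad I=\int_{a/2<|y|\le a}\beta(y)\,dy .$$

The vector $w'$ is determined by $y$, $w^\perp$ and $\tilde w^\perp$, so $\beta$ depends on $w$ only through $w^\perp$. Given $X$, both $f(X)$ and $f'(X)$ are independent of $w^\perp$. The density lower bound for $f'(X)$ gives $\mathbb EI\le\varepsilon(a)/\phi(2)$. Put $B=\{I>a/2\}$. The density upper bound for $f(X)$ and Markov's inequality give the first claim.

Now condition on $(X,w)$ with $|f(X)|\le b$. Then $f'(X)$ is normal with standard deviation $\theta$. Its mean is at most $2\theta$ in absolute value, because $|\mathbb Ef(x)|\le1$. Its density on $[-\theta,\theta]$ is therefore at least $\phi(3)/b$. The range of integration in $I$ has length $a$, so off $B$ the probability in the second claim is at least $\phi(3)(a-I)/b\ge ca/b$. ∎

**Lemma 12.** *If a $\rho$-oracle exists, then every history satisfies*

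$$V\le C\rho\,(\varepsilon+\ell^2G), \tag{4}$$

*and, for every integer $i_0\ge0$,*

$$\mathbb E\big[U\,\mathbf 1\{z\ge i_0\}\big]\le C\rho\,\ell\,e^{-i_0^2/8}\big(\varepsilon+\sqrt{\varepsilon D}\big). \tag{5}$$

*Proof.* For integers $i\ge0$ and $s\in\{\frac12,\frac14,\dots\}$, let

$$E=\{i\le z<i+1,\ \ s<s_L\le2s\},\qquad W=\mathbb E[U\mathbf 1_E],\qquad b=2(i+2)s .$$

These events partition the probability space. On $E$ we have $U\le\phi(i)$ and $\Pr(|f|\le b\mid H,X)\ge\frac12$. Hence

$$W/2\le\mathbb E\big[U\mathbf 1_E\mathbf 1\{|f|\le b\}\big]\le\phi(i)\,b. \tag{6}$$

For each $i$, the scales $s\le\varepsilon$ therefore contribute at most $C(i+1)\phi(i)\varepsilon$ in total. There are at most $2\ell$ other scales.

Take $a\le s/(2\rho)$, and let $Q=\mathbb E[U\mathbf 1_E\mathbf 1\{s_{S_b}<\rho a\}]$. Given $w$, the set $S_b$ is independent of $H$. Lemma 11 and the first inequality in (6) give

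$$W\le C\,\frac ba\big(Q+\phi(i)\varepsilon(a)\big). \tag{7}$$

On the event defining $Q$, we have $s_{L\cup S_b}<\rho a<s_L/2$. Thus $Q\le2G$. Choosing $a=s/(2\rho)$ in (7) yields

$$W\le C(i+1)\rho\big(G+\phi(i)\,\varepsilon(s/2\rho)\big).$$

Sum over $s>\varepsilon$ and $i\le2\sqrt\ell$. For larger $i$ we have $U\le\varepsilon$. This proves (4).

On the same event, Lemma 9(b) gives $A(X,S_b)\ge s^2/(2\rho^2a^2)$. By Lemma 9(c), $Q\le2\rho^2a^2D/s^2$. Choose $a=(s/\rho)\min\{\frac12,\sqrt{\phi(i)\varepsilon/D}\}$ in (7), reading the minimum as $\frac12$ if $D=0$. Then

$$W\le C(i+1)\rho\big(\phi(i)\varepsilon+\sqrt{\phi(i)\varepsilon D}\big).$$

Sum over $s>\varepsilon$ and $i\ge i_0$, using $\sum_{i\ge i_0}(i+1)e^{-i^2/4}\le Ce^{-i_0^2/8}$. This proves (5). ∎

**Proof of Theorem 3.** (a) Apply (4) with $\rho=1$. By Lemma 9(a), each batch decreases $V$ by $G$. While $V$ exceeds a sufficiently large constant times $\varepsilon$, this decrease is at least $cV/\ell^2$. After $O(\ell^3)$ batches we have $V\le C\varepsilon$, and (2) bounds the error.

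(b) By Lemma 10 we may take $\rho=\sqrt\ell$. For each $b=2^{-j}\in(\varepsilon,1]$, draw $\lceil C\rho\ell\rceil$ copies of $S_b$, independently given $w$. The union $S^*$ of all these sets has $O(k\rho\ell^2)$ points.

Suppose $b/2<|f(X)|\le b$, and apply Lemma 11 with $a=b/(2\rho)$. Off $B$, each copy covers $X$ with probability at least $c/\rho$, so $S^*$ fails with probability at most $e^{-\ell}\le\varepsilon$. The events $B$ contribute at most $C\rho\sum_b\varepsilon(b/2\rho)\le C\rho\varepsilon$. Points with $|f|>1$ are always covered, and $\Pr(|f|\le\varepsilon)\le\varepsilon$. For each $f$, the best set of this size does at least as well as $S^*$. ∎

### A.3 Greedy Algorithm

We use two standard testing inequalities (Tsybakov, 2009, Lemmas 2.5 and 2.6). For any two probability measures, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

**Lemma 13.** *Alongside a history $H$, run any policy from the start, with the same $m$ and the same labels. Let $S$ be the set it labels. For a test point $x$, let $r^*$ be its error probability given $H$, and let $\bar A=\mathbb E[A(x,S)\mid H]$. Then*

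$$r-r^*\le2U\sqrt{\bar A},\qquad r^*\ge\frac r8\exp\big(-4(z+4)^2\bar A\big). \tag{8}$$

*Proof.* Condition on $H$, and assume by symmetry that $\hat f(x)\le0$. Write

$$f=\hat f+Z\,K_L(\cdot,x)/s_L(x)+f^\perp,$$

where $Z$ is standard normal, $f^\perp$ is independent of $Z$, and $f^\perp(x)=0$. The class of $x$ is positive exactly when $Z>z$.

Let $P_y$ be the law of the policy's transcript given $Z=y$, and let $A(y)=\mathbb E[A(x,S)\mid H,Z=y]$. Labels in $L$ are fixed by $H$. Apply the chain rule for KL divergence to the other labels with $f^\perp$ fixed, and then average over $f^\perp$ by convexity. This gives

$$\mathrm{KL}(P_y\|P_{y'})\le\tfrac12(y'-y)^2A(y).$$

Draw $y$ and $y'$ independently from the law of $Z$ conditioned on $Z\le z$ and on $Z>z$, respectively. Since $r\le\frac12$,

$$r^*\ge r\,\mathbb E\big[1-\mathrm{TV}(P_y,P_{y'})\big],\qquad \mathbb EA(y)\le2\bar A .$$

We have $\mathbb Ey'=U/r$ and $\mathbb E(U/r-y)^2\le2(U^2/r^2+1)$. The first testing inequality and Cauchy–Schwarz give

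$$r-r^*\le\frac r2\,\mathbb E\big[(U/r-y)\sqrt{A(y)}\big]\le\sqrt{(U^2+r^2)\bar A}\le2U\sqrt{\bar A}.$$

Next, $\Pr(A(y)>8\bar A)\le\frac14$ and $\Pr(y<-2)\le\frac1{20}$. By (2), $\mathbb E(y'-z)\le1$, so $\Pr(y'\le z+2)\ge\frac12$. With probability at least $\frac14$, the divergence is therefore at most $4(z+4)^2\bar A$. The second testing inequality finishes the proof. ∎

Let $V_t,D_t$ refer to the history of CHerding after $t$ steps. By Lemma 9(a),

$$D_t=2k'(V_t-V_{t+1}). \tag{9}$$

Both $V_t$ and the Bayes error $R_t$ are nonincreasing.

**Proof of Proposition 7.** Suppose a $\rho$-oracle exists, and apply (5) with $i_0=0$. Either $V_n\le C\rho\ell\varepsilon$, or $D_t\ge cV_t^2/(\rho^2\ell^2\varepsilon)$ for all $t<n$. In the second case, (9) gives $1/V_{t+1}-1/V_t\ge c/(k'\rho^2\ell^2\varepsilon)$. In both cases,

$$V_n\le C\rho^2\ell^2\varepsilon\max(1,k'/n). \tag{10}$$

Take $\rho=1$ and $n=k$, and use (2). ∎

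**Proof of Theorem 5.** Lemma 10 provides a $\sqrt\ell$-oracle. We apply Lemma 13 to an optimal policy with $k$ labels. Then $\mathbb Er^*=\varepsilon$, and $\mathbb E[U\bar A]\le D_t$ by Lemma 9(c). Put

$$\psi_t=\log\frac{V_t}{\sqrt\lambda\,\varepsilon}.$$

*Step 1: a polylogarithmic ratio.* By (10), $V_t\le C\ell^3\varepsilon$ for $t\ge k'$. Hence $\psi_t\le3\lambda+C$ from then on.

*Step 2: contraction of the logarithm.* We claim that, for a universal constant $C_1$,

$$\psi_t\ge C_1\quad\Longrightarrow\quad D_t\ge cV_t\psi_t/\lambda. \tag{11}$$

Let $i_0=\lceil\sqrt{12\lambda}\rceil$, so that $e^{-i_0^2/8}\le\ell^{-3/2}$. By (5),

$$\mathbb E[U\mathbf 1\{z\ge i_0\}]\le C(\varepsilon+\sqrt{\varepsilon D_t}).$$

If the left side is at least $V_t/2$ and $C_1$ is large, then $D_t\ge cV_t^2/\varepsilon\ge cV_t\psi_t$.

Otherwise $\mathbb E[U\mathbf 1\{z<i_0\}]\ge V_t/2$. Let $\mathbb E'$ denote expectation after reweighting by $U\mathbf 1\{z<i_0\}$ and normalizing. By (2),

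$$\mathbb E'[r^*/r]\le2(1+i_0)\varepsilon/V_t\le Ce^{-\psi_t},\qquad \mathbb E'\bar A\le2D_t/V_t .$$

The second bound in (8) and Jensen's inequality give

$$\mathbb E'[r^*/r]\ge\tfrac18\exp(-C\lambda D_t/V_t).$$

Thus $\psi_t\le C+C\lambda D_t/V_t$, which proves (11).

By (9) and (11), whenever $\psi_t\ge C_1$,

$$\psi_{t+1}\le\psi_t-\frac{V_t-V_{t+1}}{V_t}\le\Big(1-\frac{c}{k'\lambda}\Big)\psi_t .$$

Together with Step 1, this gives $V_{n_0}\le C\sqrt\lambda\,\varepsilon$ for some $n_0\le Ck'\lambda\log\lambda$.

*Step 3: the leading constant.* The first bound in (8) and Cauchy–Schwarz give $R_t-\varepsilon\le2\sqrt{V_tD_t}$. By (9),

$$(R_t-\varepsilon)_+^2\le8k'(V_t^2-V_{t+1}^2).$$

Sum over $n_0\le t<n$ and use monotonicity of $R_t$. We obtain $(n-n_0)(R_n-\varepsilon)_+^2\le Ck'\lambda\varepsilon^2$, which is the claim for $n\ge2n_0$.

Finally, suppose $m=0$. Then $s_\emptyset=1$, and Lemma 9(b) gives $s_S^{-2}\le1+\kappa k$ whenever $|S|\le k$. Lemma 10 and the density lower bound imply $\varepsilon\sqrt\ell\ge c(1+\kappa k)^{-1/2}$. Hence $\ell\le C\log(2+\kappa k)$. ∎

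### A.4 The Overhead Is Necessary

**Proof of Theorem 6.** *The instance.* Let $T$ be large, and put

$$\delta=\frac{\log T}{T},\quad d=\lceil T^4\rceil,\quad\tau=e^{-T^2},\quad\eta=e^{-2T^2},\quad J=\lceil e^{32T^2}\rceil,\quad h_j=T^{-3j}.$$

A *site* is a pair $g=(j,a)$ with scale $1\le j\le J$ and location $a\in\delta h_j\mathbb Z\cap[-1,1]$. Let $\Gamma$ be the number of sites. Take independent standard normals $v$, $\omega$, and $y_{g,0},\dots,y_{g,d}$ for every site.

The distribution $\mu$ is uniform on pairs $(g,\sigma)$ with $\sigma\in\{\pm1\}^d$. Their scores are $h_jF(g,\sigma)$, where

$$F(g,\sigma)=o_g+\frac{y_{g,0}+\bar y_{g,\sigma}}{\sqrt2}+\tau\omega,\qquad o_g=\frac{v-a}{h_j},\qquad \bar y_{g,\sigma}=\frac1{\sqrt d}\sum_{i=1}^d\sigma_iy_{g,i}.$$

The pre-trained score is $m(g,\sigma)=v-a$. Thus $v$ is known to the learner, and (1) holds.

For $u\in\mathbb R$, define the *window* $W_u=\{(j,a):|u-a|\le Th_j\}$. There are finitely many distinct windows. Let $P$ be a power of two in $[3JT/\delta,6JT/\delta]$. For each window, assign its sites to distinct columns of a $P\times P$ Hadamard matrix. The pool has $m=0$, and contains sufficiently many copies of each of the following scores:

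- *local queries* $\eta\,y_{g,i}$, for $1\le i\le d$;
- *screening queries* $\eta\,y_{g,0}/(10\sqrt d)$;
- *window queries* $P^{-1/2}\sum_{g\in W}\pm y_{g,i}$, for each window $W$, each $0\le i\le d$, and each Hadamard row of signs.

All have variance at most one. The *loss* of a site is its error probability averaged over $\sigma$. The error of a policy is its total loss divided by $\Gamma$.

*A good policy.* Fix $v$. The policy treats three kinds of sites.

1. Sites with $|o_g|\le T$ form $W_v$. Ask every window query of $W_v$ exactly $\lceil\tau^{-2}\rceil$ times. Least squares estimates all their coordinates with independent errors of variance at most $\tau^2$. Each such site then has loss $O(\tau)$.

2. At sites with $|o_g|>T+10\delta$, predict the sign of $o_g$. Since $\phi(T+i\delta)\le\phi(T)T^{-i}$, their total loss is $O(\phi(T)T^{-10})$ per scale.

3. The remaining $O(J)$ sites are screened, in the manner of Haupt et al. (2011). Use screening queries to estimate $y_{g,0}$ with noise variance at most $T^2/(C_2\log T)$. Flag the site if the estimate exceeds $T/4$ in absolute value. At a flagged site, estimate every coordinate afresh with variance at most $T^{-20}$, and predict with the estimated score. At an unflagged site, predict the sign of $o_g$.

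For a large constant $C_2$, a site is flagged with probability at most $T^{-30}$, and its screening noise exceeds $T/4$ in absolute value with probability at most $T^{-30}$. Flags are independent, so more than $JT^{-25}$ of them occur with probability at most $2^{-JT^{-25}}$. In that negligible event the policy skips the second stage. The first screening stage dominates the cost, so the policy uses at most

$$k=\lceil CJd\,\eta^{-2}T^{-2}\log T\rceil$$

labels.

To bound the loss at a screened site, let $F_\pm=(y_{g,0}\pm\bar y_{g,\sigma})/\sqrt2$. These are independent standard normals. An error after flagging requires $|o_g+F_+|\le\Delta$, where $\Delta$ is $\tau|\omega|$ plus the absolute error in estimating $F_+$. As $\Delta$ is independent of $F_+$, this has probability at most $\mathbb E[2\Delta\,\phi(T)e^{T\Delta}]=O(\phi(T)T^{-10})$.

An error without flagging requires $|F_+|\ge T-\tau|\omega|$, which has probability $O(\phi(T))$. Outside the negligible event $\tau|\omega|>1$, it also requires $F_-$ or the screening noise to exceed $T/4$ in absolute value, because $y_{g,0}=(F_++F_-)/\sqrt2$. That event is independent of the first and has probability $O(T^{-30})$. Altogether,

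$$\mathrm{OPT}_k\le CJ\phi(T)T^{-10}/\Gamma. \tag{12}$$

No query involves $\omega$, so every site with $|o_g|\le1$ has loss at least $c\tau$. Hence $\mathrm{OPT}_k\ge c\tau/\Gamma$. Since $\log\Gamma=\Theta(J\log T)$, we have $\lambda=\Theta(T^2)$.

*CHerding rarely screens.* Run CHerding for $n=\lfloor c_1Jd/\eta^2\rfloor$ steps, where $c_1$ is a small constant. Condition on $v$ with $|v|\le\frac12$. Each scale has exactly one *hard* site, with $o_g\in[T+\delta,T+2\delta)$.

If $W_u$ contains the hard site of scale $j$, then $\delta h_j\le|u-v|\le3Th_j$. These intervals are disjoint for different $j$, so each query involves at most one hard site. Let $N_g$ count the queries involving $g$. At least half of the hard sites have $\mathbb EN_g\le2n/J$. Fix one of them.

Let $\hat F$ be the posterior mean of $F$. Let $\mathcal G$ be the event that $N_g\le d/\eta^2$ and that, at all times, the average over $\sigma$ of $(\hat F(g,\sigma)-o_g)^2$ is at most $T^2$. This average is a nonnegative submartingale with mean at most one. The inequalities of Markov and Doob give $\Pr(\mathcal G^c)\le2c_1+T^{-2}\le3c_1$.

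We show by induction that, on $\mathcal G$, no screening query is made at $g$. Suppose none has been made so far. The squared coefficients of $y_{g,0}$ in past queries then sum to at most $N_g/P\le\pi_0$, where $\pi_0=d/(\eta^2J)$.

The vectors $(y_{g',i})_{g'}$ for different $i$ remain independent under the posterior. Let $\Sigma\preceq I$ be the posterior covariance for $i=0$. Then $\Sigma_{gg}\ge1/(1+\pi_0)$, and $\Sigma^2\preceq\Sigma$ gives

$$\sum_{g'\ne g}\Sigma_{gg'}^2\le\Sigma_{gg}(1-\Sigma_{gg})\le\pi_0 .$$

The posterior variance $\varsigma^2$ of $F(g,\sigma)$ does not depend on $\sigma$, and lies in $[\frac14,2]$. At other sites it is at least $\tau^2$. On $\mathcal G$, at least three quarters of the points $(g,\sigma)$ have $z\le7T$. The average uncertainty at $g$ therefore satisfies

$$\bar U\ge e^{-25T^2}\ge2\pi_0/\tau^2 .$$

Using $1-\sqrt{1-x}\le x$, the coverage of a screening query at $g$ is at most

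$$\frac1\Gamma\cdot\frac{\eta^2}{200d}\left(\frac{\bar U}{\varsigma^2}+\frac{\pi_0}{\tau^2}\right)\le\frac{\eta^2\bar U}{100\,d\,\varsigma^2\,\Gamma}.$$

Each query involves at most one coordinate of $g$, with squared coefficient at most $\eta^2$. Since $N_g\le d/\eta^2$, some $y_{g,i}$ with $i\ge1$ still has posterior variance at least $\frac12$. By (3), its local query has coverage at least $\eta^2\bar U/(32d\varsigma^2\Gamma)$. This is strictly larger, which completes the induction.

*The resulting error.* Let $\Xi$ collect all latent variables other than $y_{g,0}$. Let $\beta$ be the probability, given $\Xi$, that the squared coefficients of $y_{g,0}$ in the $n$ queries sum to more than $\pi_0$. We have just shown that $\mathbb E\beta\le3c_1$.

Stop the transcript just before that sum would exceed $\pi_0$. Given $\Xi$, the stopped transcripts under $y_{g,0}=y$ and $y_{g,0}=y'$ have KL divergence at most $(y-y')^2\pi_0/2$. Averaging over a standard normal $y'$ shows that, for $|y|\le3T$, stopping has probability at most $\beta+o(1)$. For $|y|,|y'|\le3T$, the full transcripts are thus within total variation distance $\beta+o(1)$.

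The class of $(g,\sigma)$ changes at $y_{g,0}=-\vartheta$, where $\vartheta=\sqrt2\,o_g+\bar y_{g,\sigma}+\sqrt2\,\tau\omega$. When $|\vartheta|\le2T$, pair the values $-\vartheta\pm e$ for $0<e<1/T$. Both have density at least $c\phi(\vartheta)$, and they give opposite classes. If $\Omega$ is the average of $\phi(\vartheta)$ over $\sigma$, the loss of $g$ is therefore at least

$$\frac cT\Big(\mathbb E\big[\Omega\,(1-\beta-o(1))\big]-\phi(2T)\Big). \tag{13}$$

By Gaussian convolution, $\mathbb E\Omega$ is the $N(0,2+2\tau^2)$ density at $\sqrt2\,o_g$, so $\mathbb E\Omega\ge ce^{-o_g^2/2}$. For independent uniform $\sigma,\sigma'$, put $\varrho=\langle\sigma,\sigma'\rangle/d$. The same calculation in two dimensions gives

$$\mathbb E\Omega^2\le C\,\mathbb E\exp\Big(-\frac{2o_g^2}{2+\varrho+4\tau^2}\Big)\le Ce^{-o_g^2}\,\mathbb Ee^{o_g^2\varrho/2}\le Ce^{-o_g^2}e^{o_g^4/(8d)}\le C(\mathbb E\Omega)^2 .$$

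By Cauchy–Schwarz, $\mathbb E[\Omega\beta]\le C\sqrt{c_1}\,\mathbb E\Omega\le\frac12\mathbb E\Omega$ when $c_1$ is small. So (13) is at least $c\phi(T+2\delta)/T\ge c\phi(T)T^{-3}$.

Summing over half of the hard sites and integrating over $|v|\le\frac12$ gives

$$R_n\ge cJ\phi(T)T^{-3}/\Gamma .$$

By (12), $R_n\ge cT^7\,\mathrm{OPT}_k\ge\lambda^3\,\mathrm{OPT}_k$ for large $T$. Also $n/k\ge cT^2/\log T\ge c\lambda/\log\lambda$. Smaller budgets follow from monotonicity of $R_n$. ∎

### A.5 Connections to Hybrid Methods

**Proof of Proposition 8.** Take $M=\lceil\sqrt k\rceil$ clusters, each consisting of $k$ points with a common score $f_i$, and add $k$ isolated points. All distinct scores are independent standard normals.

Let $\gamma=k^{-1/2}\log k$. An oracle covers a cluster with $|f_i|>\gamma$ by selecting $\lfloor f_i^{-2}\rfloor$ of its points, and ignores the other clusters. These costs are independent and at most $k/\log^2k$, and their total has mean at most $M/\gamma\le k/6$. By the Chernoff bound, the total exceeds $k$ with probability at most $2^{-\log^2k}$. Hence

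$$\mathrm{GAP}_k\le\gamma+\frac1{M+1}+2^{-\log^2k}.$$

Proposition 7 gives the bound on $R_k$.

Now consider a switching method, and condition on its ordering. Let $n_i$ be the number of points of cluster $i$ among the first $k$ entries. An unlabeled isolated point is always available, and its class probability is exactly $\frac12$. A cluster that has received a label almost surely has a different class probability. Uncertainty steps therefore visit each cluster at most once, and cluster $i$ receives at most $n_i+1$ labels.

Even with all $n_i+1$ labels, the error on that cluster is $\pi^{-1}\arctan\big((n_i+1)^{-1/2}\big)\ge\frac14(n_i+1)^{-1/2}$. Since $\sum_in_i\le k$, convexity bounds the overall error below by

$$\frac{M}{4(M+1)}\Big(1+\frac kM\Big)^{-1/2}\ge ck^{-1/4}.\qquad∎$$
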